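# Beating the Oracle in Multi-group Mean Estimation: A Stein Effect from Allocation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the estimation error in multi-group mean estimation can be pushed below that of the oracle allocation. The estimates remain plain sample means, only the allocation may change, and the worst-case regret must stay small. We obtain three results for Gaussian arms, each with matching upper and lower bounds. First, fix a finite $p$-norm and require regret $O(T^{-2})$ at every mean vector. The best regret near a prespecified mean vector is then negative, of order $T^{-3/2}$, $T^{-5/4}$, $1/(T\log T)$ and $1/T$ for two, three, four, and five or more groups. So a constant fraction of the oracle's error can be removed at asymptotically no cost exactly when there are at least five groups. Second, for $p=\infty$ the gain is never of larger order than the worst-case loss. Third, with $K$ groups of equal variance, the error at the prespecified vector can be reduced by a factor of order $K^{2/p}$, and by no more.

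## 1 Introduction

In multi-group mean estimation, a budget of $T$ samples is divided among $K$ groups, and each mean is estimated by its sample average. Algorithms are compared with an oracle that knows the variances and fixes its sample sizes in advance. Wei, Zhong and Li (2025) observe that this oracle samples every group $\Theta(T)$ times, so the early samples supply information for free. Their exploration-free algorithms use this information to learn the variances. They have regret $O(T^{-2}\log T)$ for finite $p$ and $O(T^{-3/2}\sqrt{\log T})$ for $p=\infty$.

Their analysis identifies the mean squared error of group $k$ with $\sigma_k^2/n_k$, which makes the oracle a floor. That identity can fail when the sample sizes react to the sample means, and the free samples reveal those means too. We ask how much this second kind of information is worth for the mean squared error itself.

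**Literature Review.** The problem goes back to Antos et al. (2010) and Carpentier et al. (2011). The $p$-norm objective is due to Aznag et al. (2023), with later upper and lower bounds in Aznag et al. (2025, 2026). These works measure how closely the oracle can be approached from above. The closest result we know in the other direction is by Takada (1992), who gives a sequential procedure for a single normal mean with asymptotically negative regret at the origin. Stein (1956) improves on sample means in three or more dimensions by changing the estimator. We know of no earlier determination of when, or by how much, allocation alone does so. Appendix A gives further references and credits the techniques we use.

**Contributions.** First, for every $K$ and every $1\le p<\infty$, we determine up to constants the trade-off between local gain and worst-case regret. The critical number of groups is five, and a three-phase algorithm attains the trade-off without knowing the variances. Second, we determine the trade-off for $p=\infty$, where no number of groups gives a free gain. Third, we show that the best improvement factor for many groups is $\Theta(K^{2/p})$. For $p=1$, the total error at the prespecified vector falls from $K^2\sigma^2/T$ to $O(\sigma^2/T)$.

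## 2 Problem Setup

There are $K\ge2$ arms, and arm $k$ produces independent $N(\mu_k,\sigma_k^2)$ observations. An algorithm may be adaptive and randomized. It takes $n_k\ge1$ observations from arm $k$, with $\sum_kn_k=T$, and reports the sample means $\hat\mu_k$. For $1\le p\le\infty$ its loss is
$$L_p=\Big\|\big(\mathbb E(\hat\mu_k-\mu_k)^2\big)_{k=1}^K\Big\|_p .$$

Let $q=2p/(p+1)$, with $q=2$ for $p=\infty$, and let $\lambda_k=\sigma_k^q/\sum_j\sigma_j^q$. The oracle uses $n_k^*=\lambda_kT$ and has loss $R_p^*=(\sum_k\sigma_k^q)^{2/q}/T$ (Wei et al. 2025, Proposition 2.1). We work in the oracle's units:
$$\theta_k=\frac{\sqrt{n_k^*}\,\mu_k}{\sigma_k},\qquad e_k=\frac{\sqrt{n_k^*}\,(\hat\mu_k-\mu_k)}{\sigma_k},\qquad t_k=\frac{n_k}{n_k^*},\qquad r_k(\theta)=\mathbb E_\theta e_k^2 .$$
Then $\sum_k\lambda_kt_k=1$, and the relative regret is
$$\rho(\theta):=\frac{L_p-R_p^*}{R_p^*}=\Big(\sum_k\lambda_kr_k(\theta)^p\Big)^{1/p}-1,$$
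which is read as $\max_kr_k-1$ for $p=\infty$.

If the allocation uses only sample variances, then $r_k=\mathbb E[1/t_k]$, because a Gaussian sample mean is independent of the current and earlier sample variances. In that case Jensen's inequality places $R_p^*\rho$ between zero and the regret studied by Wei et al.

We look for gains near a guess of the mean vector made before the experiment. After subtracting the guess from the data, it is the origin. Let $\mathbb B_R$ be the Euclidean ball of radius $R$ about the origin.

**Definition 2.1.** An algorithm is *$\varepsilon$-safe* if $\rho(\theta)\le\varepsilon$ for all $\theta\in\mathbb R^K$. Its *gain* is the average of $-\rho$ over $\mathbb B_1$.

For example, the guarantee of Wei et al. for finite $p$ corresponds to $\varepsilon=O(\log T/T)$. Below, $c$ and $C$ denote positive constants that may change from line to line.

### 2.1 Bayes inequalities for sample means

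The following two lemmas hold for every $T$ and every algorithm, including those that know the variances.

**Lemma 2.2.** For every $p\ge1$ and every smooth compactly supported $\chi:\mathbb R^K\to\mathbb R$,
$$\int\chi^4\rho\ \ge\ -C\max_k\int\big(\chi^2(\partial_k^2\chi)^2+(\partial_k\chi)^4\big),$$
where $C$ is an absolute constant.

**Lemma 2.3.** Let $p=\infty$. Put $a(x)=\operatorname{sech}(x/2)$ and $b=a+2a''=a(3/2-a^2)$. Then
$$\int\bar\pi\,\rho\ge0,\qquad\text{where }\ \bar\pi(\theta)=\sum_k\lambda_k\,a(\theta_k)\prod_{j\ne k}b(\theta_j).$$

Each term on the right of Lemma 2.2 has four derivatives, whereas the usual van Trees bound for arbitrary estimators has two. This is why the critical dimension moves from three to five.

## 3 Tilted-Allocation Algorithm

As in the non-adaptive algorithm of Wei et al., we assume known bounds $0<\underline\sigma\le\sigma_k\le\bar\sigma$. Set $\underline\lambda=K^{-1}(\underline\sigma/4\bar\sigma)^2$ and assume $T\ge8/\underline\lambda$. A *tilt* is a measurable map $g:\mathbb R^K\to\mathbb R^K$ with $\sum_kg_k=0$ and $|g_k|\le\underline\lambda/4$.

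> **Algorithm 1: Tilted allocation**
>
> **Input:** horizon $T$, tilt $g$.
>
> **Phase 1: Estimate the variances.** Sample each arm $\tau=\lfloor\underline\lambda T/2\rfloor$ times. Let $\hat\sigma_k$ be the sample standard deviation, clipped to $[\underline\sigma/2,2\bar\sigma]$. Set $\hat\lambda_k=\hat\sigma_k^q/\sum_j\hat\sigma_j^q$.
>
> **Phase 2: Read the interim means.** Bring arm $k$ to $m_k=\lceil\hat\lambda_kT/2\rceil$ samples, with average $\bar X_k$. Set $z_k=(\hat\lambda_kT)^{1/2}\bar X_k/\hat\sigma_k$.
>
> **Phase 3: Tilt.** Bring arm $k$ to $T(\hat\lambda_k+g_k(z))$ samples, rounding up or down so that the total is $T$.
>
> **Output:** the sample means.

The algorithm is feasible because $\hat\lambda_k\ge\underline\lambda$ gives $\tau\le m_k\le n_k$. The idea is to dilute interim means that look unlucky with extra samples, taken from arms whose interim means look accurate.

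### 3.1 Analysis of Algorithm 1

Define $\gamma(\varepsilon)$ by the middle column of this table.

| Case | $\gamma(\varepsilon)$ | Order of the best regret $L_p-R_p^*$, averaged over $\mathbb B_1$, when $\varepsilon=C/T$ |
|---|---|---|
| $p<\infty$, $K=2$ | $\varepsilon^{1/2}$ | $-T^{-3/2}$ |
| $p<\infty$, $K=3$ | $\varepsilon^{1/4}$ | $-T^{-5/4}$ |
| $p<\infty$, $K=4$ | $1/\log(1/\varepsilon)$ | $-1/(T\log T)$ |
| $p<\infty$, $K\ge5$ | $1$ | $-1/T$ |
| $p=\infty$, any $K$ | $\varepsilon$ | $-T^{-2}$ |

**Theorem 3.1 (Lower bound).** For all $T$, all variances and all $0<\varepsilon\le1/2$, every $\varepsilon$-safe algorithm has gain at most $C\gamma(\varepsilon)$, where $C$ depends only on $K$. This holds even if the algorithm knows the variances.

**Theorem 3.2 (Matching algorithm).** There are $c,C>0$, depending only on $K$, $p$ and $\bar\sigma/\underline\sigma$, with the following property. For $C/T\le\varepsilon\le1/2$ there is a tilt such that, for all standard deviations in $[\underline\sigma,\bar\sigma]$, Algorithm 1 is $\varepsilon$-safe and satisfies $\rho\le-c\gamma(\varepsilon)$ throughout $\mathbb B_1$.

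If $K\ge5$ and $p<\infty$, one tilt, independent of $T$, gives
$$\rho(\theta)\le-\frac{c}{(1+|\theta|)^6}+\frac CT\qquad\text{for all }\theta. \tag{1}$$

Thus, for $K\ge5$ and finite $p$, the oracle is strictly beaten at every $\theta$ in the limit $T\to\infty$. Theorem 3.1 also constrains algorithms designed for subgaussian arms, since that class contains the Gaussians. The positive result extends to that class as well.

**Proposition 3.3.** Let $K\ge5$ and $p<\infty$. Replace the Gaussian noises by fixed centered subgaussian noises with standard deviations in $[\underline\sigma,\bar\sigma]$. Then the same algorithm satisfies (1) with $C/T$ replaced by a term that tends to zero uniformly in $\theta$.

Theorem 3.2 rests on two lemmas about the operator
$$\mathcal Dg=\sum_k\partial_k^2g_k,$$
understood in the sense of distributions. In Algorithm 1 we can write $z_k=\vartheta_k+\sqrt{v_k}Z_k$, where
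$$\vartheta_k=\frac{(\hat\lambda_kT)^{1/2}\mu_k}{\hat\sigma_k},\qquad v_k=\frac{\hat\lambda_kT\sigma_k^2}{m_k\hat\sigma_k^2},$$
and $Z\sim N(0,I_K)$ is independent of $\hat\sigma$. Put $V=\max_k\mathbb E\big[(1+Z_k^2)^2g_k(z)^2/\lambda_k^2\big]$.

**Lemma 3.4.** Uniformly in $\theta$ and in the tilt,
$$r_k=1-\lambda_k^{-1}\mathbb E\big[g_k(z)+2v_k^{-1}(Z_k^2-1)g_k(z)\big]+O(V+K/T). \tag{2}$$
If $p<\infty$ and $\mathcal Dg$ is a bounded function, then
$$\rho\le-2\,\mathbb E\,\mathcal Dg(z)+C(V+K/T). \tag{3}$$
The constants depend on $K$, $p$ and $\bar\sigma/\underline\sigma$. If the variances are equal and known, one may skip Phase 1 and take $\hat\sigma_k=\sigma_k$ and $\underline\lambda=1/K$. The constants then depend only on $p$.

By (3), we need a field with zero sum for which $\mathcal Dg$ dominates $|g|^2$. The budget constraint $\sum_kg_k=0$ makes $\mathcal D$ non-elliptic; for $K=2$ it is the wave operator. It nevertheless has a fundamental solution that decays like $|x|^{2-d}$.

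**Lemma 3.5.** For $d\in\{2,3,4,5\}$ there is an explicit $\Phi:\mathbb R^d\to\mathbb R^d$ with $\sum_k\Phi_k=0$, $|\Phi(x)|\le C|x|^{2-d}$ and $\mathcal D\Phi=\delta_0$.

## 4 Many-Group Case

For $K\ge5$ a constant fraction of the error can be removed. We now determine how small the remaining fraction can be as $K$ grows. In this section $1\le p<\infty$, all variances equal a known $\sigma^2$, and $n=T/K$ is an even integer.

Measure time in units of $n$ samples. At the grid times $t=j/n$, put
$$Y_k(t)=\frac1{\sigma\sqrt n}\sum_{i\le j}X_{k,i},$$
where $X_{k,i}$ is the $i$th observation of arm $k$. The oracle runs every arm to time $1$. Let $t_0$ be a grid time in $[AK^{-1/p},2AK^{-1/p}]$, where $A\ge1$ depends only on $p$.

> **Algorithm 2: Screen and freeze**
>
> **Phase 1: Screen.** Mark each arm as *audited* independently with probability $K^{-1/2}$. Set $s_k=1/2$ for audited arms and $s_k=t_0$ for the others. For $k\ge2$, let the freezing time $\zeta_k$ be the first grid time after $s_k$ at which $Y_k$ has the opposite sign to $Y_k(s_k)$. Set $\zeta_1=\infty$. Run arm $k$ to time $\min(\zeta_k,1/2)$, and let $S=\{k:\zeta_k>1/2\}$.
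>
> **Phase 2: Test.** Accept if all of the following hold:
>
> (i) $|S|\le K/\log K$;
>
> (ii) $|Y_k(1/2)|\le\log K$ for all $k\in S$;
>
> (iii) $\sum_{k\text{ audited}}\big(2^{-1/2}-e^{-Y_k(1/2)^2}\big)\le K^{1/3}$.
>
> **Phase 3: Allocate.** On acceptance, sample the arms of $S$ cyclically, dropping arm $k$ at time $\zeta_k$, until the budget is spent. On rejection, run Phases 2 and 3 of Algorithm 1 with the tilt (8) of Appendix D.
>
> **Output:** the sample means.

The screening is exploration-free in the sense of Wei et al. It draws only samples that the oracle and the fallback would draw anyway, so a rejection wastes nothing.

**Theorem 4.1.**

(a) Every $1$-safe algorithm has $L_p\ge cK^{-2/p}R_p^*$ at every mean vector, where $c$ is an absolute constant.

(b) For $K\ge K_0(p)$ and $T\ge T_0(K,p)$, Algorithm 2 is $(C_pK/T)$-safe and has $L_p\le C_pK^{-2/p}R_p^*$ at $\theta=0$.

For $K<K_0(p)$, uniform allocation satisfies (b) with a larger $C_p$. The optimal factor is therefore $\Theta_p(K^{-2/p})$ for all $K$. Its order is the same whether the algorithm may double the oracle's error elsewhere or must match it up to a relative $O(K/T)$.

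## 5 Conclusion and Discussions

For the mean squared error of sample means, the oracle can be beaten at asymptotically no cost exactly when $p<\infty$ and $K\ge5$. Theorems 3.1, 3.2 and 4.1 give the size of the possible improvement.

As with Stein's estimator, the gain is concentrated near the guess. This cannot be avoided: by Lemma 2.2, the average gain under a smooth prior spread over $R$ standard errors is $O(R^{-4})$. The results concern the estimation error, and the proxy $\|(\sigma_k^2/n_k)_k\|_p$ never falls below $R_p^*$. We have not optimized constants. Extending Theorem 4.1 to very unequal variances remains open.

## A Related Work

**Adaptive sample means.** Shin et al. (2019) bound the bias and risk that adaptivity induces in sample means. Martinsek (1983) finds negative second-order regret in one-sample sequential estimation for some non-Gaussian laws. Lin et al. (2026) study when adaptive Neyman allocation improves on uniform sampling in finite samples. Rosenman and Hunter (2026) design adaptive experiments for shrinkage estimators.

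**Admissibility.** Trading a local gain against a cap on the maximum risk follows Hodges and Lehmann (1952) and Bickel (1983). The spreading priors in Theorem 3.1 are the method of Blyth (1951), and the link between admissibility and differential inequalities is due to Brown (1971). Lemma 3.4 uses Gaussian integration by parts as in Stein (1981). Phase 1 of Algorithm 1 is adapted from Wei et al. (2025).

## B Proof of Section 2

The sampling rule contributes no factor depending on $\theta$ to the likelihood. Hence the history has density $\mathcal L(\theta)=\prod_k\exp(-t_ke_k^2/2)$ with respect to a measure that does not depend on $\theta$. For a fixed history,
$$\partial_ke_k=-1,\qquad\partial_k\mathcal L=t_ke_k\mathcal L,\qquad\partial_k^2\mathcal L=(t_k^2e_k^2-t_k)\mathcal L. \tag{4}$$

### B.1 Proof of Lemma 2.2

By homogeneity, assume $\pi=\chi^4$ is a probability density, and use it as a prior. Fix $k$ and drop the index from $t_k$ and $e_k$. Put $s=\partial_k\pi/\pi$ and $u=\partial_k^2\pi/\pi$, and write $\langle\cdot\rangle$ for the posterior mean. Integration by parts with (4) gives
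$$\langle u\rangle=t^2\langle e^2\rangle-t,\qquad 1=t\langle e^2\rangle+\langle es\rangle .$$
We claim that for every history
$$\langle e^2\rangle\ge2-t+\langle u\rangle-25\langle u^2\rangle-41\langle s^4\rangle. \tag{5}$$

If $t\ge1/4$, the first identity gives
$$\langle e^2\rangle-(2-t)-\langle u\rangle=\frac{(1-t)^2}t+\langle u\rangle\frac{(1-t)(1+t)}{t^2}\ge-\frac{(1+t)^2}{4t^3}\langle u\rangle^2\ge-25\langle u^2\rangle .$$

If $t<1/4$, the second identity and $es\le e^2/12+3s^2$ give
$$\langle e^2\rangle\ge3-9\langle s^2\rangle\ge\tfrac52-41\langle s^4\rangle .$$
Since $\langle u\rangle\le(1+\langle u^2\rangle)/2$, this also implies (5).

Now average (5) over histories. The term $\langle u\rangle$ averages to $\int\partial_k^2\pi=0$. Moreover
$$\pi s^4=256(\partial_k\chi)^4,\qquad\pi u^2=\big(4\chi\,\partial_k^2\chi+12(\partial_k\chi)^2\big)^2$$
wherever $\pi>0$. Sum over $k$ with weights $\lambda_k$, and use $\sum_k\lambda_k(2-t_k)=1$ and $\rho\ge\sum_k\lambda_kr_k-1$. ∎

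### B.2 Proof of Lemma 2.3

Fix a history and an arm $k$, again dropping the index. Let $N[f]=\int f\exp(-te^2/2)\,d\theta_k$. By (4), $N[a'']=t^2N[ae^2]-tN[a]$. Substituting this gives
$$N[ae^2]-N[a+a'']+(t-1)N[b]=(t-1)^2\big((1+2t)N[ae^2]-2N[a]\big). \tag{6}$$

Let $f$ be the probability density proportional to $a\exp(-te^2/2)$. Since $-(\log a)''\le1/4$,
$$\int\frac{f'^2}{f}=-\int(\log f)''f\le t+\tfrac14 .$$
Cauchy–Schwarz applied to $\int ef'=1$ gives $N[ae^2]\ge N[a]/(t+1/4)$. Hence (6) is nonnegative.

Let $\pi_k=a(\theta_k)\prod_{j\ne k}b(\theta_j)$. Multiply (6) by the corresponding integrals of $b>0$ in the other coordinates, and integrate over histories. Since $\int a''=0$, we obtain
$$\int\pi_k(r_k-1)+\int\prod_jb(\theta_j)\,(\mathbb E_\theta t_k-1)\ge0 .$$
The second terms cancel when summed with weights $\lambda_k$. Finally, $r_k-1\le\rho$ for each $k$. ∎

## C Proof of Section 3

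### C.1 Proof of Theorem 3.1

Let $\pi\ge0$ be integrable with $\pi\ge1$ on $\mathbb B_1$. Since $\varepsilon-\rho\ge0$,
$$\int_{\mathbb B_1}(-\rho)\le\int\pi(\varepsilon-\rho)=\varepsilon\int\pi-\int\pi\rho. \tag{7}$$

For $p=\infty$, take a multiple of $\bar\pi$. Because $a/2\le b\le3a/2$, the multiple and its integral are bounded in terms of $K$. Lemma 2.3 then bounds (7) by $C\varepsilon$.

For $p<\infty$, take $\pi=\chi^4$ and apply Lemma 2.2. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

- For $K=2,3$, let $\chi=\psi(|\theta|/R-1)$ with $R=\varepsilon^{-1/4}$. Then (7) is at most $C(\varepsilon R^K+R^{K-4})\le C\varepsilon^{1-K/4}$.
- For $K=4$, let $\chi=\psi(\log|\theta|/\log R)$ with $R=3\varepsilon^{-1/8}$. Its derivatives of order $j=1,2$ are supported on $1\le|\theta|\le R$ and bounded by $C|\theta|^{-j}/\log R$. So (7) is at most $C(\varepsilon R^4+1/\log R)\le C/\log(1/\varepsilon)$.
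- For $K\ge5$, the claim follows from $\rho\ge-1$. ∎

### C.2 Proof of Lemma 3.4

Let $\alpha_k=m_k/n_k^*$. The final counts are fixed before the Phase 3 observations are drawn, so
$$r_k=\mathbb E\big[t_k^{-1}+\alpha_k(Z_k^2-1)t_k^{-2}\big]. \tag{$*$}$$

Put $\Delta=\max_j|\hat\sigma_j^2/\sigma_j^2-1|$ and $\delta_k=\hat\lambda_k/\lambda_k-1$. The relative error $x$ of an unclipped sample variance has mean zero and variance $2/(\tau-1)$. Clipping moves $x$ toward zero and acts only when $|x|\ge3/4$, so it changes $x$ by at most $4x^2/3$. Since $\hat\lambda_k$ is a smooth function of the clipped variances,
$$\mathbb E\Delta^2=O(1/T),\qquad\delta_k=O(\Delta),\qquad\mathbb E\delta_k=O(1/T),\qquad\alpha_kv_k=1+O(\Delta).$$

We have $t_k=1+\delta_k+g_k(z)/\lambda_k+O(K/T)$. The quantities $t_k$, $\alpha_k$ and $v_k$ are bounded above and below by positive constants. Expand $t_k^{-1}$ and $t_k^{-2}$ to first order about $1$ in $(*)$. The remainders contribute $O(V+K/T)$. By independence, $\mathbb E[\alpha_k(1-2\delta_k)(Z_k^2-1)]=0$. Replacing $\alpha_k$ by $1/v_k$ in the remaining term costs at most
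$$C\,\mathbb E\big[\Delta\,|Z_k^2-1|\,|g_k(z)|/\lambda_k\big]\le C(\mathbb E\Delta^2+V).$$
This proves (2).

Let $\varphi$ be the conditional density of $z$ given $\hat\sigma$. Then $\partial_k^2\varphi=v_k^{-1}(Z_k^2-1)\varphi$. Together with $\sum_kg_k=0$, this turns (2) into
$$\sum_k\lambda_k(r_k-1)=-2\,\mathbb E\,\mathcal Dg(z)+O(V+K/T).$$
By (2) and Cauchy–Schwarz, $r_k$ is bounded and $(r_k-1)^2=O(V+K/T)$. On bounded subsets of $[0,\infty)$ we have $r^p\le1+p(r-1)+C(r-1)^2$. Also $x^{1/p}\le1+(x-1)/p$. These inequalities give (3).

With equal known variances, $\Delta=\delta_k=0$, $\alpha_kv_k=1$ and $t_k,\alpha_k\in[1/2,2]$. So no constant depends on $K$. ∎

### C.3 Proof of Lemma 3.5

Let $\nu=d-1$, and write $x=(y,s)\in\mathbb R^\nu\times\mathbb R$. For $s>0$ put $u=\|y\|_1/s$. Given a compactly supported function $Q$ on $[0,\infty)$, define
$$\Phi_j=s^{1-\nu}\Big(\frac{|y_j|}sQ'(u)-Q(u)\Big)\quad(j\le\nu),\qquad\Phi_d=s^{1-\nu}\big(\nu Q(u)-uQ'(u)\big),$$
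and set $\Phi=0$ for $s\le0$. The components sum to zero. If $Q$ is Lipschitz, then $|\Phi(x)|\le C|x|^{2-d}$, because $s\asymp|x|$ on the support.

First suppose $Q$ is smooth. Then $\Phi$ is locally Lipschitz on $\{s>0\}$, and
$$\partial_j\Phi_j=y_js^{-1-\nu}Q''(u),\qquad\partial_s\Phi_d=s^{-\nu}\big(u^2Q''(u)-\nu(\nu-1)Q(u)\big).$$
Take a test function $\phi$ and integrate by parts once over $\{s>s_0\}$. The boundary term is $O(s_0)$. Let $s_0\to0$ and substitute $y=s\xi$, so that $u=\|\xi\|_1$. This gives
$$\int\sum_k\Phi_k\partial_k^2\phi=-\int_0^\infty\!\!\int_{\mathbb R^\nu}\Big[Q''\,\xi\cdot\nabla_y\phi+\big(u^2Q''-\nu(\nu-1)Q\big)\partial_s\phi\Big]\,d\xi\,ds,$$
with the derivatives of $\phi$ evaluated at $(s\xi,s)$.

For $\nu=1,2,3,4$ respectively, now take
$$Q(u)=1-u,\qquad\frac{1-u^2}2,\qquad\frac{u(1-u^2)}2,\qquad\frac{(1-u^2)(5u^2-1)}8$$
on $[0,1]$, and $Q=0$ on $(1,\infty)$. In each case $Q(1)=0$ and $Q'(1^-)=-1$, so $Q''$ is a measure with a unit atom at $1$. The integral identity remains valid for these $Q$. To see this, mollify near $u=1$, and use dominated convergence on the left and weak convergence on the right.

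Direct differentiation shows that
$$(1-u^2)Q''+\nu(\nu-1)Q=0$$
as measures. The bracket therefore equals $Q''\,\frac d{ds}\phi(s\xi,s)$, and
$$\int\sum_k\Phi_k\partial_k^2\phi=\phi(0)\,\frac{2^\nu}{(\nu-1)!}\int u^{\nu-1}Q''(du).$$
The last integral equals $1,\frac12,\frac14,\frac18$ in the four cases. So $\mathcal D\Phi=2\delta_0/(\nu-1)!$, and rescaling finishes the proof. ∎

### C.4 Proof of Theorem 3.2

**Finite $p$.** Let $d=\min(K,5)$. The tilt will read and move only the first $d$ arms. In this proof $\theta$, $\vartheta$ and $z$ stand for their first $d$ coordinates.

Put $w(x)=\max(1,|x|)^{2-d}$. Let $R=\varepsilon^{-1/4}$ for $d\le4$ and $R=\infty$ for $d=5$. Integration in polar coordinates gives
$$I:=\int_{\mathbb B_R}w^2\asymp1/\gamma(\varepsilon).$$
For a small constant $\kappa>0$, define
$$F=\frac\kappa I\,\mathbf 1_{\mathbb B_1}+\frac\kappa{I^2}\,w^2\mathbf 1_{\mathbb B_R},\qquad g=\Phi*F .$$
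Then $\sum_kg_k=0$ and $\mathcal Dg=F$.

The function $F$ is radial, and $\|F\|_1+\|F\|_\infty\le C\kappa/I$. By Newton's theorem, the average of $|x-y|^{2-d}$ over the sphere $|y|=s$ is $\max(|x|,s)^{2-d}$. Hence
$$|g(x)|\le C\int\max(|x|,|y|)^{2-d}F(y)\,dy\le C\kappa\,w(x)/I .$$
In particular, $g$ is a tilt when $\kappa$ is small.

Each $\vartheta_k$ equals $\theta_k$ times a factor in $[1/\beta,\beta]$, for a constant $\beta\ge1$. Also $w(x+y)\le(1+|y|)^3w(x)$. Therefore
$$V\le C\kappa^2w(\theta)^2/I^2 .$$

*Case $|\theta|\le\max(1,R/\beta)$.* Here $|\vartheta|\le R+\beta$. So $\mathbb B_R$ contains a ball of radius $1/2$ all of whose points are within distance $\beta+1$ of $\vartheta$. Given $\hat\sigma$, the point $z$ falls in this ball with probability at least $c$, and $w\ge c\,w(\theta)$ there. If $|\theta|\le1$, we also have $\mathbb P(z\in\mathbb B_1)\ge c$. Thus
$$\mathbb EF(z)\ge c\kappa\Big(\frac{\mathbf 1\{|\theta|\le1\}}I+\frac{w(\theta)^2}{I^2}\Big).$$
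For small $\kappa$ this absorbs the term $CV$ in (3), leaving
$$\rho\le\frac CT-c\kappa\Big(\frac{\mathbf 1\{|\theta|\le1\}}I+\frac{w(\theta)^2}{I^2}\Big).$$
For $d=5$ this case covers every $\theta$ and proves (1).

*Case $|\theta|>\max(1,R/\beta)$.* Here $d\le4$, $w(\theta)\le CR^{2-d}$ and $I\ge cR^{4-d}$. Since $F\ge0$, (3) gives
$$\rho\le C\kappa^2R^{-4}+C/T=C\kappa^2\varepsilon+C/T .$$

Choose $\kappa$ small, and then require $T\varepsilon$ to exceed a large constant. Since $\gamma(\varepsilon)\ge\varepsilon$, both safety and the gain follow.

**Infinite $p$.** Let $g_k^0(z)=z_k^2-|z|^2/K$ and $g=\kappa\varepsilon\,g^0\,\mathbf 1\{|z|\le R_0\}$. For $g^0$, the conditional expectation of the bracket in (2) given $\hat\sigma$ is
$$\vartheta_k^2+v_k-\frac1K\sum_j(\vartheta_j^2+v_j)+4\Big(1-\frac1K\Big).$$
For $|\theta|\le1$ we have $\vartheta=\theta+O(\Delta)$ and $v_j=2+O(\Delta+1/T)$. So the mean of this expression is at least $3/2-O(T^{-1/2})$. Truncating at a large constant $R_0$ changes the mean by at most $1/4$.

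For $T$ above a constant, (2) therefore gives, for every $k$,
$$r_k\le1-\kappa\varepsilon+C\kappa^2\varepsilon^2+C/T\ \text{ on }\mathbb B_1,\qquad r_k\le1+C\kappa\varepsilon+C/T\ \text{ everywhere}.$$
Choose $\kappa$ and $T\varepsilon$ as before. ∎

### C.5 Proof of Proposition 3.3

Identity $(*)$ still holds when $Z_k$ denotes the standardized sum of the first $m_k$ noises of arm $k$. The law of $(\hat\sigma,Z)$ does not depend on $\theta$.

As $T\to\infty$, $\hat\sigma_k\to\sigma_k$ in probability. Hence $\alpha_k\to1/2$, $v_k\to2$, and the factor relating $\vartheta_k$ to $\theta_k$ tends to $1$. By Kolmogorov's maximal inequality, replacing $m_k$ by $\lceil n_k^*/2\rceil$ changes $Z_k$ by $o_P(1)$. So $Z$ converges in law to $N(0,I_K)$. Its fourth moments are bounded by Doob's inequality, since $cT\le m_k\le T$.

The field $g=\Phi*F$ is continuous, because $\Phi\in L^1+L^\infty$ and $F\in L^1\cap L^\infty$. It also vanishes at infinity in $\mathbb R^5$.

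Take any sequence $\theta^{(T)}$, and pass to a subsequence along which its first five coordinates converge in $\mathbb R^5\cup\{\infty\}$. By uniform integrability, $(*)$ converges to a limit that is the same as for Gaussian noise. So the difference between $\rho$ and its Gaussian counterpart tends to zero uniformly in $\theta$. Now apply (1). ∎

## D Proof of Section 4

Write $Y_k(t)=\theta_kt+W_k(t)$ with independent standard Brownian motions $W_k$. Then $e_k=W_k(t_k)/t_k$ and $\sum_kt_k=K$. Each $t_k$ is a bounded stopping time for $W_k$ once the other arms and the random seed are included in the initial $\sigma$-field. Let $\|x\|=(K^{-1}\sum_k|x_k|^p)^{1/p}$, so that $L_p/R_p^*=\|r\|$.

### D.1 Proof of Theorem 4.1(a)

A $1$-safe algorithm has $r_k\le M:=2K^{1/p}$ at every parameter. Fix $\theta$ and $k$, and write $t=t_k$ and $B=W_k(t)$.

We first show that the arm cannot usually stop early. Let $h=6\sqrt M$, and let $\mathbb P'$ be the law with $\theta_k$ increased by $h$. The likelihood ratio is $\Lambda=\exp(hB-h^2t/2)$. Consider the event
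$$\mathcal E=\{t\le h^{-2},\ |e_k|\le2\sqrt M\},$$
where $e_k$ is measured from the original $\theta_k$. On $\mathcal E$ the error under $\mathbb P'$ is at least $4\sqrt M$, so $\mathbb P'(\mathcal E)\le1/16$. Also
$$\mathbb E[\Lambda^{-1};\mathcal E]\le\exp(1)\,\mathbb E\exp(-hB-h^2t/2)=\exp(1).$$
Cauchy–Schwarz gives $\mathbb P(\mathcal E)\le\exp(1/2)/4<1/2$. Since $\mathbb P(|e_k|>2\sqrt M)\le1/4$, we conclude that $\mathbb P(t>h^{-2})\ge1/4$.

Let $B_0=W_k(\min(t,h^{-2}))$. Optional stopping gives
$$\mathbb EB_0^2\ge h^{-2}/4,\qquad\mathbb EB_0^4\le3h^{-4},\qquad\mathbb E|B|\ge\mathbb E|B_0|.$$
By Hölder's inequality, $\mathbb E|B_0|\ge(\mathbb EB_0^2)^{3/2}(\mathbb EB_0^4)^{-1/2}\ge c/\sqrt M$.

On the other hand, $|B|=(e_k^2)^{1/4}(B^2)^{1/4}t^{1/2}$ and $\mathbb EB^2=\mathbb Et$. Hölder's inequality gives $\mathbb E|B|\le r_k^{1/4}(\mathbb Et)^{3/4}$. Therefore
$$r_k\ge cM^{-2}(\mathbb Et_k)^{-3}.$$
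The numbers $\mathbb Et_k$ average to $1$. By Jensen's inequality, $\|r\|\ge K^{-1}\sum_kr_k\ge cM^{-2}$. ∎

### D.2 Proof of Theorem 4.1(b)

We choose $\kappa$, $A$, $K_0$ and $T_0$ in this order. Let $G$ be the event that the test accepts.

**Step 1: the fallback gains uniformly in $K$.** Put $\omega(z)=1+|z|^2/K$, $u_j=z_j/\sqrt\omega$ and $f_j=-\omega^{-1}\cos u_j$. The fallback tilt is
$$g_k=\frac\kappa K\Big(f_k-\frac1K\sum_jf_j\Big). \tag{8}$$
It has zero sum, and $|Kg_k|\le2\kappa/\omega$.

We have $\sum_ju_j^2\le K$, $\partial_k\omega=2u_k\sqrt\omega/K$ and $\partial_k^2\omega=2/K$. The chain rule gives
$$\partial_k^2f_j=\omega^{-2}\Big(\mathbf 1\{j=k\}\cos u_k+O\big((1+u_j^2)/K\big)\Big)$$
with an absolute constant. Since $\sum_k\cos u_k\ge K-\frac12\sum_ku_k^2\ge K/2$, for large $K$ we get
$$\mathcal Dg=\frac\kappa{K\omega^2}\Big(\Big(1-\frac1K\Big)\sum_k\cos u_k+O(1)\Big)\ge\frac\kappa{4\omega^2}.$$

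Here $z=\theta+\sqrt2Z$. Since $\mathbb E\,\omega(z)\le3\omega(\theta)$, Jensen's inequality gives $\mathbb E\,\omega(z)^{-2}\ge\omega(\theta)^{-2}/9$. Also $\omega(\theta)\le2\omega(z)(1+2|Z|^2/K)$, so $V\le C\kappa^2\omega(\theta)^{-2}$.

Let $r^{\mathrm f}$ be the risk vector of the fallback run on its own. Let $N=\|(\theta_k^2)_k\|$, so that $\omega(\theta)\le1+N$. For small $\kappa$, (3) gives
$$\|r^{\mathrm f}\|\le1-c_0(1+N)^{-2}+C_p/n, \tag{9}$$
where $c_0\in(0,1]$ depends only on $p$.

**Step 2: acceptance is unlikely away from the origin.** We claim that, for large $K$,
$$\mathbb P_\theta(G)\le e^{-AN/16}\qquad\text{whenever }N\ge N_0:=c_0/16. \tag{10}$$
Call arm $k$ *large* if $|\theta_k|>4\log K$. Let $N_1$ and $N_2$ be the norms of $(\theta_k^2)_k$ restricted to the large arms and to the other arms. Then $N\le N_1+N_2$.

Suppose $N_1\ge N/2$. Consider a large arm, with $\theta_k>0$ by symmetry. If $W_k(t)/t>-\theta_k/2$ for all $t\ge t_0$, then $k\in S$ and (ii) fails. By time inversion and reflection, the complementary event has probability
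$$\mathbb P\big(|Z_1|\ge\theta_k\sqrt{t_0}/2\big)\le e^{-t_0\theta_k^2/8}.$$
These events are independent, and $\sum_{k\text{ large}}\theta_k^2\ge K^{1/p}N_1$. This gives (10).

Suppose instead $N_2\ge N/2$. Then $N\le32\log^2K$, and
$$\frac1K\sum_k\min(\theta_k^2,1)\ge(N_0/2)^p(4\log K)^{-2p}.$$
The statistic in (iii) is a sum of $K$ independent terms in $[-1,1]$, with total variance at most $\sqrt K$. Its mean is
$$(2K)^{-1/2}\sum_k\big(1-e^{-\theta_k^2/8}\big)\ge\frac1{16\sqrt K}\sum_k\min(\theta_k^2,1),$$
which exceeds $2K^{1/3}$ for large $K$. Bernstein's inequality gives $\mathbb P_\theta(G)\le\exp(-K^{1/6}/4)$. Since $N\le32\log^2K$, this implies (10) for large $K$.

**Step 3: safety.** Let $J_k$ be the largest absolute increment of $W_k$ over the first $T$ grid intervals, and put $\xi_k=4J_k^2/t_0^2$. Since $\mathbb EJ_k^4\le3K/n$, we have $\mathbb E\xi_k^2\le K^{-4}$ and $nt_0\ge5$ for large $T$.

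At a sign change, $|Y_k|$ is at most the last increment, which is at most $|\theta_k|/n+J_k$. So a frozen arm satisfies
$$e_k^2\le\big(1.2\,|\theta_k|+J_k/t_0\big)^2\le2\theta_k^2+\xi_k. \tag{11}$$
An arm with $t_k\ge1/2$ satisfies $|e_k|\le M_k:=\sup_{t\ge1/2}|W_k(t)|/t$. By time inversion, $M_k$ has finite moments of all orders.

On $G^c$, the algorithm returns exactly what the fallback would return on the same observations. Hence
$$r_k\le r_k^{\mathrm f}+2\theta_k^2\,\mathbb P(G)+K^{-2}\mathbb P(G)^{1/2}+\mathbb E[M_k^2;\,G,\ k\in S].$$
By Jensen's inequality, Cauchy–Schwarz and (i), the vector of last terms has norm at most $C_p(\mathbb P(G)/\log K)^{1/(2p)}$. With (9), this gives
$$\rho\le\frac{C_p}n-\frac{c_0}{(1+N)^2}+2N\,\mathbb P(G)+\eta_K\,\mathbb P(G)^{1/(2p)},$$
where $\eta_K=K^{-2}+C_p(\log K)^{-1/(2p)}$ tends to zero.

Choose $A$ so that $(2N+1)e^{-AN/(32p)}\le c_0(1+N)^{-2}$ for all $N\ge N_0$, and take $K$ large enough that $\eta_K\le c_0/8$. If $N\ge N_0$, then (10) gives $\rho\le C_p/n$. If $N<N_0$, the last two terms total at most $c_0/4\le c_0(1+N)^{-2}$, and the same bound holds.

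**Step 4: the risk at $\theta=0$.** By Sparre Andersen's theorem (Feller 1971, Chapter XII), a symmetric random walk with continuous steps is positive at steps $1,\dots,j$ with probability $\binom{2j}j4^{-j}\asymp j^{-1/2}$. By Harris's inequality, increasing events of independent increments are positively correlated. So the walk is positive at steps $j_0,\dots,j$ with probability at most $C\sqrt{j_0/j}$.

Since $t_0\ge1/K$, we have $\mathbb E\sqrt{s_k}\le\sqrt{t_0}+K^{-1/2}\le2\sqrt{t_0}$. Thus, for $k\ge2$ and $t>0$,
$$\mathbb P(\zeta_k>t)\le C\sqrt{t_0/t},\qquad\mathbb E\min(\zeta_k,t)\le C\sqrt{t_0t}. \tag{12}$$

In particular $\mathbb E|S|\le K/(2\log K)$ for large $K$. Apply Hoeffding's inequality to (i), a Gaussian union bound to (ii), and Bernstein's inequality to (iii). Together they give $\mathbb P_0(G^c)\le K^{-4}$ for large $K$. So rejection contributes at most $\mathbb E[M_k^2;G^c]\le CK^{-2}$ to $r_k$. By (11), ending frozen contributes at most $K^{-2}$.

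It remains to treat the event $G\cap\{t_k<\zeta_k\}$. Consider cyclic sampling from time zero, until the budget is spent, in which each arm $i\ne k$ is dropped at $\zeta_i$ and arm $k$ is never dropped. Let $\ell_k\ge1/2$ be the final time of arm $k$ in this schedule. It is independent of arm $k$, and it equals $t_k$ on the event in question.

For $k\ge2$ and a fixed grid time $t$, optional stopping and (12) give
$$\mathbb E[W_k(t)^2;\zeta_k>t]\le\mathbb E\min(\zeta_k,t)\le C\sqrt{t_0t}.$$
So the remaining contribution is at most $C\sqrt{t_0}\,\mathbb E\ell_k^{-3/2}$ for $k\ge2$. For $k=1$ it is at most $\mathbb E\ell_1^{-1}$.

If $\ell_k\le t$, every arm in that schedule ends by time $2t$, and so
$$K\le4t+\sum_{i\ne1,k}\min(\zeta_i,2t).$$
Let $t\le c_1/t_0$ for a small absolute constant $c_1$. Then $4t\le K/4$, and by (12) the sum has mean at most $K/8$. Its terms are independent and lie in $[0,2t]$. A Chernoff bound with parameter $1/(2t)$ gives
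$$\mathbb P(\ell_k\le t)\le e^{-K/(4t)}\le C(t/K)^2\le C(t_0t)^2 .$$
The final bound is trivial for $t>c_1/t_0$. Integrating it gives $\mathbb E\ell_k^{-3/2}\le Ct_0^{3/2}$ and $\mathbb E\ell_1^{-1}\le Ct_0$.

Therefore $r_k(0)\le Ct_0^2$ for $k\ge2$, and $r_1(0)\le Ct_0$. We conclude that
$$\|r(0)\|\le Ct_0^2+CK^{-1/p}t_0\le C_pK^{-2/p}.\qquad∎$$
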